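# Sharp Performance Guarantees for Spectral Initialization in Rotation Averaging and Pose-Graph SLAM

Claude

*Autonomous unpublished manuscript*

## Abstract

Doherty, Rosen and Leonard bounded the error of spectral initialization for rotation averaging and pose-graph SLAM by a multiple of $\sqrt n\,\|\Delta Q\|_2/\lambda_{d+1}(\underline Q)$. They observed that this bound scales poorly with the number $n$ of poses, and that it worsens as the translation measurements improve. We prove guarantees that have neither defect, together with lower bounds. For arbitrary noise of total weighted magnitude $\eta$, the error is at most $8\eta/\sqrt\lambda$, where $\lambda$ is the algebraic connectivity. Up to the constant, this is optimal on every graph. For rotation averaging we also bound the error of each individual pose, with an optimal factor $\log n$. Under the standard noise model, we show that spectral rotation averaging attains the Cramér–Rao risk, constant included, on every weighted graph with $\lambda\gg D\log^4n$, where $D$ is the maximum degree. This conclusion can fail when $\lambda/D$ is bounded. For pose-graph SLAM we give a two-term risk bound that is nonincreasing in every measurement precision, and we show that both terms are needed.

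## 1 Introduction

Rotation averaging (RA) and pose-graph optimization (PGO) recover $n$ orientations or poses in $\mathbb R^d$ from noisy relative measurements. Both problems are nonconvex, so local solvers need a good starting point. An inexpensive one is obtained by rounding the bottom $d$ eigenvectors of the data matrix $\tilde Q$. Doherty, Rosen and Leonard [1, Theorem 4] bounded the distance from this estimate $R^{(0)}$ to the ground truth $\underline R$:

$$
d_{\mathcal S}(\underline R,R^{(0)})\le \frac{4\sqrt{2dn}\,\|\Delta Q\|_2}{\lambda_{d+1}(\underline Q)}. \tag{1}
$$

Here $\underline Q$ is the noiseless data matrix and $\Delta Q=\tilde Q-\underline Q$. Their experiments [1, Section 6.1] left two questions open. With a thousand poses, (1) exceeded the observed error by about three orders of magnitude: can the dependence on problem size be removed? The bound also grew with the translational precision while the observed error fell: can this be corrected?

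We answer both questions for the same estimator, with the orientation of its eigenbasis made explicit. Theorems 3 and 5 hold for arbitrary measurements and have the optimal worst-case order. Theorem 6 bounds the risk in RA and PGO by a quantity that cannot increase when a measurement becomes more precise. Theorem 7 identifies the risk in RA, including its leading constant, and shows that no estimator does asymptotically better. On a cubic grid this improves (1) by a factor of order at least $n^{2/3}$, and it applies at noise levels where (1) is vacuous.

Section 2 reviews earlier work. Sections 3 and 4 describe the problem and the estimator. Section 5 states the results, and Section 6 compares them on a grid. The longer proofs are in the appendices.

## 2 Related work

Eigenvector synchronization goes back to Singer [2]. Bandeira, Singer and Spielman [3] proved worst-case guarantees for its objective value. They apply the Poincaré inequality of the graph to the pointwise norm of a vector field, and our Lemma 2 develops a matrix version of that idea.

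The closest deterministic error bounds concern planar rotations. Filbir, Krahmer and Melnyk [4, Theorem 3.1] obtain the order $\eta/\sqrt\lambda$ for the least-squares estimator. Their bound for the eigenvector $z$ has an additional factor $(2+2\|z\|_\infty^2)^{1/2}$, which can be of order $\sqrt n$. Guzel, McRae and Zhang [5, Lemma 3] avoid this factor by perturbing a square root of the data matrix, as we also do. They require the perturbation to be small in operator norm. Our first bound needs neither the factor nor the smallness condition, and holds for every $d$ and for PGO.

Ding et al. [6] bound the error of low-cost points in planar PGO, in the Euclidean and maximum norms, in terms of $\sqrt n\|\Delta Q\|_2$. Huang et al. [7] give blockwise stability estimates for connection Laplacians. Zhao, Zhu and So [8] analyze a different spectral estimator, based on dual quaternions.

For random noise, Boumal et al. [9] express the Cramér–Rao bound through the trace of a Laplacian pseudoinverse. Ling [10] gives blockwise bounds on the complete graph. On Erdős–Rényi graphs with Gaussian noise, Gao and Zhang [11] determine the exact minimax risk, and Zhang [12] shows that spectral methods attain it. Like Zhang, we use the fact that rounding ignores positive rescalings of the blocks. Theorem 7 allows arbitrary graphs and weights. It is a low-noise result, and does not contain the high-noise regime of [12].

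## 3 Preliminaries and formulation

### 3.1 Notation and preliminaries

Throughout, $n,d\ge2$ and $p=d(d-1)/2$. The constants $C,c>0$ and those implicit in $O(\cdot)$ depend only on $d$. Eigenvalues $\lambda_k$ are listed in increasing order and singular values $\sigma_k$ in decreasing order. A dagger denotes the pseudoinverse. The map $\operatorname{skew}M=(M-M^{\mathsf T})/2$ and a nearest-point projection $\Pi$ onto $\mathrm{SO}(d)$ are applied blockwise.

Let $\mathcal Y=\{Y\in\mathbb R^{d\times dn}:YY^{\mathsf T}=nI_d\}$, which contains $\mathrm{SO}(d)^n$. The orbit distances are

$$
d_{\mathcal S}(X,Y)=\min_{G\in \mathrm{SO}(d)}\|X-GY\|_F,\qquad d_{\mathcal O}(X,Y)=\min_{G\in \mathrm O(d)}\|X-GY\|_F .
$$

### 3.2 Problem formulation

The measurement graph is simple and connected, with maximum unweighted degree $D$. Each edge $e=(i,j)$ has precisions $\kappa_e,\tau_e>0$. It carries measurements $\tilde R_e\in\mathrm{SO}(d)$ and $\tilde t_e\in\mathbb R^d$ of $\underline R_e=\underline R_i^{\mathsf T}\underline R_j$ and $\underline t_e=\underline R_i^{\mathsf T}(\underline t_j-\underline t_i)$. The data matrix is defined by

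$$
f(Y)=\operatorname{tr}(\tilde QY^{\mathsf T}Y)=\sum_e\kappa_e\|Y_j-Y_i\tilde R_e\|_F^2+\min_{t}\sum_e\tau_e\|t_j-t_i-Y_i\tilde t_e\|^2 .
$$

In RA all translational terms are omitted. We write $R^*$ for a minimizer of $f$ on $\mathrm{SO}(d)^n$.

Let $L$ be the graph Laplacian with weights $\kappa_e$, and set

$$
\lambda=\lambda_2(L),\qquad \lambda_Q=\lambda_{d+1}(\underline Q)\ge\lambda,\qquad \rho=\operatorname{tr}L^\dagger\ge1/\lambda .
$$

We measure the noise on an edge, in total, and at the worst vertex by

$$
\eta_e^2=\kappa_e\|\tilde R_e-\underline R_e\|_F^2+\tau_e\|\tilde t_e-\underline t_e\|^2,\qquad \eta^2=\sum_e\eta_e^2,\qquad \nu=\max_i\sum_{e\ni i}\eta_e^2 .
$$

Let $\Gamma$ be the orthogonal projector onto the orthogonal complement of $\{(\sqrt{\tau_e}(x_j-x_i))_e:x\in\mathbb R^n\}$. Then $\tilde Q=\tilde A^{\mathsf T}\tilde A$, where

$$
\tilde Aw=\Big(\big(\sqrt{\kappa_e}(w_j-\tilde R_e^{\mathsf T}w_i)\big)_e,\ \Gamma\big(\sqrt{\tau_e}\,\tilde t_e^{\mathsf T}w_i\big)_e\Big),\qquad w\in(\mathbb R^d)^n .
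$$

Let $A$ be the noiseless version of $\tilde A$, and put $E=\tilde A-A$.

The *generative model* is that of [1]: $\tilde R_e=\underline R_eR_e^\epsilon$ and $\tilde t_e=\underline t_e+t_e^\epsilon$, with all noise variables independent. Here $R_e^\epsilon$ has Haar density proportional to $\exp(\kappa_e\operatorname{tr}R)$, and $t_e^\epsilon\sim\mathcal N(0,\tau_e^{-1}I_d)$.

## 4 Spectral methods for initialization

Let $J=\operatorname{Diag}(1,\dots,1,-1)$.

**Algorithm 1 (Spectral initialization).**

1. Compute $Y^*\in\mathcal Y$ whose rows are eigenvectors for the $d$ smallest eigenvalues of $\tilde Q$.
2. Choose $Y\in\{Y^*,JY^*\}$ to minimize $\|Y-\Pi(Y)\|_F$.
3. Return $R^{(0)}=\Pi(Y)$.

Ties may be broken arbitrarily. The matrix $Y$ minimizes $f$ on $\mathcal Y$.

Step 2 does not appear in [1], but some such step is needed even for (1). With $d=2$ and no noise, an eigensolver may return $J\underline R$, each of whose blocks is equidistant from all rotations. Similar orientation corrections are used in [13, 14].

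**Lemma 1.** Let $R,R'\in\mathrm{SO}(d)^n$.

- (a) $d_{\mathcal S}(R,R')\le\sqrt2\,d_{\mathcal O}(R,R')$.
- (b) $d_{\mathcal S}(R,R^{(0)})\le2\sqrt2\,d_{\mathcal O}(R,Y)$.
- (c) If $G\in\mathrm O(d)$ and $\|Y-GR\|_F<\sqrt n$, then $\det G=1$.

*Proof.* Orthogonal matrices of opposite determinant are at distance at least $2$, because their quotient has the eigenvalue $-1$.

For (a), we may suppose that the optimal alignment has determinant $-1$, so that $d_{\mathcal O}^2\ge4n$. Reversing one singular direction of $RR'^{\mathsf T}$ gives an alignment in $\mathrm{SO}(d)$. This adds at most $4\|RR'^{\mathsf T}\|_2\le4n$ to the squared distance.

For any $G\in\mathrm O(d)$, one of $GR$ and $JGR$ lies in $\mathrm{SO}(d)^n$. Step 2 therefore gives $\|Y-R^{(0)}\|_F\le\|Y-GR\|_F$, and hence $\|R^{(0)}-GR\|_F\le2\|Y-GR\|_F$. This proves (c), and with (a) it proves (b). ∎

## 5 Main results

We begin with an inequality that holds however large the noise is. It is proved in Appendix B.1.

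**Lemma 2.** For every $F\in\mathbb R^{dn\times k}$,

$$
\sum_{l>d}\sigma_l(F)^2\le\frac2\lambda\operatorname{tr}(F^{\mathsf T}\tilde QF).
$$

Consequently, $d_{\mathcal O}(Y_1,Y_2)^2\le4\big(f(Y_1)+f(Y_2)\big)/\lambda$ for any two matrices $Y_1,Y_2\in\mathcal Y$.

**Theorem 3 (Arbitrary noise).** In every instance of RA or PGO, all of the following hold:

$$
d_{\mathcal S}(\underline R,R^{(0)})\le\frac{8\eta}{\sqrt\lambda}, \tag{2}
$$

$$
d_{\mathcal S}(\underline R,R^{(0)})\le4\|A^\dagger E\underline R^{\mathsf T}\|_F+\frac{16\sqrt{dn}\,\nu}{\lambda_Q}, \tag{3}
$$

$$
d_{\mathcal S}(\underline R,R^{(0)})\le\frac{(4+\sqrt2)\sqrt{dn}\,\|\Delta Q\|_2}{\lambda_Q}. \tag{4}
$$

The constant in (2) depends on neither $n$ nor $d$. In (3), the factor $\sqrt n$ multiplies only a term of second order in the noise. Inequality (4) is the usual Davis–Kahan estimate, which we include to show that Theorem 3 implies (1).

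**Corollary 4.** We have $d_{\mathcal S}(\underline R,R^*)\le4\eta/\sqrt\lambda$, and

$$
d_{\mathcal S}(R^{(0)},R^*)\le8\sqrt{f(R^*)/\lambda}\le8\sqrt{f(R^{(0)})/\lambda}.
$$

The last quantity can be computed from the data.

A bound on $d_{\mathcal S}$ permits the error to concentrate on a few poses. The next theorem controls every pose.

**Theorem 5 (Error of each pose).** In every instance of RA,

$$
\min_{G\in\mathrm{SO}(d)}\max_i\|R^{(0)}_i-G\underline R_i\|_F\le80\,d\,\sqrt{\nu/\lambda}\,\log_2n .
$$

Under the generative model, independent errors partly cancel, and the whole spectrum becomes relevant.

**Theorem 6 (Random noise).** In RA and PGO under the generative model,

$$
\big(\mathbb E\,d_{\mathcal S}(\underline R,R^{(0)})^2\big)^{1/2}\le C\sqrt{\operatorname{tr}\underline Q^\dagger}+\frac{C\sqrt n\,(D+\log n)}{\lambda_Q}. \tag{5}
$$

The right side is nonincreasing in every $\kappa_e$ and every $\tau_e$.

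In RA, the systematic error of the eigenvectors is a rescaling of their blocks, and rounding removes it. This gives the exact leading term of the risk, even when the second term of (5) dominates the first.

**Theorem 7 (Exact risk).** Consider RA under the generative model. There is $C_0=C_0(d)$ such that, if $0<\varepsilon<1$ and $\lambda\ge C_0\,\varepsilon^{-2}D\log^4(n/\varepsilon)$, then for every $\underline R$,

$$
\big(\mathbb E\,d_{\mathcal S}(\underline R,R^{(0)})^2\big)^{1/2}\le(1+\varepsilon)\sqrt{p\operatorname{tr}L^\dagger}. \tag{6}
$$

Conversely, on every graph, every estimator $\hat R$ with values in $\mathrm{SO}(d)^n$ satisfies

$$
\sup_{\underline R}\big(\mathbb E\,d_{\mathcal S}(\underline R,\hat R)^2\big)^{1/2}\ge\Big(1-\frac{d-1}\lambda\Big)\sqrt{p\operatorname{tr}L^\dagger}. \tag{7}
$$

Theorems 5 and 7 also apply to rotation-only initialization in PGO, with (7) restricted to estimators that use only the rotational measurements.

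Our last result limits how far these bounds can be improved.

**Theorem 8 (Sharpness).**

- (a) Fix any weighted graph and a unit eigenvector $v$ of $L$ for $\lambda$. Let $\eta_0\le\sqrt{2\lambda}/\|v\|_\infty$. In RA and in PGO, every estimator has error at least $\eta_0/\sqrt{8\lambda}$ on some instance with $\eta\le\eta_0$.
- (b) There are arbitrarily large graphs with the following property. For all small $\nu_0$, every estimator has worst-pose error at least $c\sqrt{\nu_0/\lambda}\log n$ on some RA instance with $\nu\le\nu_0$.
- (c) For $d=2$ and every $M>0$, there are RA models with $D=4$, $n\to\infty$ and $\lambda\to3M$ for which $\liminf\mathbb E\,d_{\mathcal S}(\underline R,R^{(0)})^2/\operatorname{tr}L^\dagger>1$.
- (d) For $d=2$ and every large $M$, there are PGO models with $D=4$, $n\to\infty$, $\lambda_Q\to3M$ and $\operatorname{tr}\underline Q^\dagger\to7/(6M)$ for which $d_{\mathcal S}(\underline R,R^{(0)})\ge c\sqrt n/\lambda_Q$ with probability tending to one.

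Thus (2) and Theorem 5 have the optimal order. By (c), no fixed lower bound on $\lambda/D$ gives the asymptotic constant in (6). By (7) and (d), neither term of (5) can be deleted.

## 6 Evaluation on the cubic grid

Consider RA with $d=3$ on the full $s\times s\times s$ grid, with common precision $\kappa\ge1$. The explicit spectrum of the grid gives $\lambda\asymp\kappa/s^2$ and $\rho\asymp n/\kappa$. Under the generative model $\mathbb E\eta^2\asymp n$. The individual blocks of $\Delta Q$ show that $\|\Delta Q\|_2\ge c\sqrt\kappa$ with probability tending to one. The guarantees for the root-mean-square error per pose are as follows.

| Result | Order of the guarantee |
|---|---|
| Bound (1) | at least $s^2/\sqrt\kappa$ |
| Bound (2) | $s/\sqrt\kappa$ |
| Theorem 6 | $1/\sqrt\kappa+s^2\log s/\kappa$ |
| Theorem 7, for $\kappa\gg s^2\log^4s$ | $1/\sqrt\kappa$, with the optimal constant |

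For $s^2\log^4s\ll\kappa\ll s^4$, bound (1) is vacuous, while the estimator is asymptotically minimax.

## 7 Conclusion

Spectral initialization has the optimal worst-case order of error on every measurement graph. In rotation averaging it also has the optimal statistical risk once the connectivity exceeds the degree by a polylogarithmic factor. With translations, the relaxation acquires a second-order bias that rounding does not remove. We have not optimized the logarithms in Theorems 6 and 7, and particular families of graphs may satisfy (6) under weaker conditions.

## Appendix A. Structure of the data matrices

Replace $w_i$ by $\underline R_iw_i$, and multiply the rotational block of edge $(i,j)$ by $\underline R_j$. These orthogonal changes of coordinates commute with Algorithm 1, up to tie-breaking. We may therefore assume that $\underline R^{\mathsf T}=\mathbf 1$, the column of $n$ identity blocks. The rotational blocks become

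$$
(\tilde Aw)_e=\sqrt{\kappa_e}(w_j-N_ew_i),\qquad (Ew)_e=E_ew_i,\qquad E_e=\sqrt{\kappa_e}(I-N_e),
$$

where $N_e=\underline R_j\tilde R_e^{\mathsf T}\underline R_i^{\mathsf T}$. The kernel of $A$ is the column span of $\mathbf 1$. In RA, $\underline Q=L\otimes I_d$ and $\|E_e\|_F=\eta_e$.

Since $\Gamma$ is a contraction, $\|Ew\|^2\le\sum_{e=(i,j)}\eta_e^2\|w_i\|^2$. With the Courant–Fischer theorem this gives

$$
\|E\|_2^2\le\nu,\qquad f(\underline R)\le\eta^2,\qquad\lambda_d(\tilde Q)\le\nu. \tag{8}
$$

**The eigenbasis.** Put $V=Y^{\mathsf T}$, $\bar V=\frac1n\sum_iV_i$ and $X=V-\mathbf 1\bar V$. Then $\tilde QV=V\Lambda$ with $\|\Lambda\|_2\le\nu$, and $\bar V^{\mathsf T}\bar V=I-X^{\mathsf T}X/n$. The singular values of $\bar V$ therefore lie in $[0,1]$ and satisfy $\sum_k(1-\sigma_k^2)=\|X\|_F^2/n$. If $O$ is an orthogonal polar factor of $\bar V$, then

$$
\|\bar V-O\|_F^2\le\|X\|_F^2/n,\qquad\|V-\mathbf 1O\|_F^2=2n\sum_k(1-\sigma_k)\le2\|X\|_F^2. \tag{9}
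$$

By Lemma 1(b),

$$
d_{\mathcal S}(\underline R,R^{(0)})\le4\|X\|_F. \tag{10}
$$

**The noise.** Under the generative model the $N_e$ are independent, with densities proportional to $\exp(\kappa_e\operatorname{tr}N)$. Their laws are invariant under conjugation by $\mathrm O(d)$, so $\mathbb EN_e=a_eI$ with $a_e\le1$. For skew-symmetric $\Omega$ with $\|\Omega\|_F=1$, we have

$$
\mathbb E\exp(\eta_e^2/4)\le C,\qquad\kappa_e(1-a_e)\le C,\qquad\kappa_e\,\mathbb E\langle\Omega,N_e\rangle^2=a_e . \tag{11}
$$

Indeed, let $z(\kappa)=\int\exp(-\kappa\|N-I\|_F^2/2)\,dN$. A ball of radius $t\le2\sqrt d$ has Haar measure of order $t^p$, so $z(\kappa)\asymp(1+\kappa)^{-p/2}$. The first expectation equals $z(\kappa_e/2)/z(\kappa_e)$, multiplied by $2^{d/2}$ in PGO. The second claim follows from $\mathbb E\|I-N_e\|_F^2=2d(1-a_e)$. The third follows from integration by parts along $N\mapsto e^{t\Omega}N$, which gives $\mathbb E[\operatorname{tr}(\Omega^2N_e)+\kappa_e(\operatorname{tr}\Omega N_e)^2]=0$.

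## Appendix B. Analysis of the spectral relaxation

### B.1 Proof of Lemma 2

Write $|M|=(M^{\mathsf T}M)^{1/2}$. The Araki–Yamagami inequality [15] states that $\||M|-|M'|\|_F\le\sqrt2\|M-M'\|_F$. It extends to rectangular matrices by padding with zeros.

Let $F_i\in\mathbb R^{d\times k}$ be the blocks of $F$, and put $\bar F=\frac1n\sum_i|F_i|$. Drop the translational term and use $|N_eF_i|=|F_i|$. This gives

$$
2\operatorname{tr}(F^{\mathsf T}\tilde QF)\ge\sum_e\kappa_e\big\||F_j|-|F_i|\big\|_F^2\ge\lambda\sum_i\big\||F_i|-\bar F\big\|_F^2=\lambda\big(\|F\|_F^2-n\|\bar F\|_F^2\big).
$$

By polar decomposition, $|F_i|=U_i^{\mathsf T}F_i$ with $U_i\in\mathbb R^{d\times k}$ and $\|U_i\|_2\le1$. Stack these blocks into $U$, so that $n\bar F=U^{\mathsf T}F$. The matrix $UU^{\mathsf T}/n$ lies between $0$ and $I$ and has trace at most $d$. Ky Fan's principle gives

$$
n\|\bar F\|_F^2=\operatorname{tr}\big(FF^{\mathsf T}\,UU^{\mathsf T}/n\big)\le\sum_{l\le d}\sigma_l(F)^2 ,
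$$

which proves the first claim.

For the second, take $F=[Y_1^{\mathsf T},Y_2^{\mathsf T}]$. The eigenvalues of $F^{\mathsf T}F$ are $n\pm\sigma_l(Y_1Y_2^{\mathsf T})$. The $d$ smallest of them sum to $d_{\mathcal O}(Y_1,Y_2)^2/2$. ∎

### B.2 A uniform bound on the eigenvectors

**Lemma 9.** In RA, if $\delta_0=\sqrt{\nu/\lambda}\log_2n\le1/20$, then $\max_i\|X_i\|_F\le20\sqrt d\,\delta_0$.

*Proof.* We use Stampacchia's truncation method [16]. If $\nu=0$ then $X=0$, so assume $\nu>0$. Put $u=\max_i\|V_i\|_F$ and $s_i=\|X_i\|_F\le2u$. For $t\ge0$, let $\mathcal I_t=\{i:s_i>t\}$. Define $\theta_i=1-t/s_i$ on $\mathcal I_t$ and $\theta_i=0$ elsewhere, and put $\varphi_i=\theta_iX_i$.

On each edge,

$$
\langle\varphi_j-\varphi_i,X_j-X_i\rangle=\tfrac12(\theta_i+\theta_j)\|X_j-X_i\|_F^2+\tfrac12(\theta_j-\theta_i)(s_j^2-s_i^2),
$$

and the last term is nonnegative. Also, $X_i-\varphi_i$ is the projection of $X_i$ onto the ball of radius $t$. Such a projection is firmly nonexpansive, so the left side is at least $\|\varphi_j-\varphi_i\|_F^2$. Writing $T^2=\langle A\varphi,AX\rangle$, we obtain

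$$
\|A\varphi\|_F\le T,\qquad\sum_{e=(i,j)}\theta_i\|(AX)_e\|_F^2\le2T^2 .
$$

Test $\tilde QV=V\Lambda$ against $\varphi$, and use $\tilde AV=AX+EV$:

$$
T^2=-\langle A\varphi,EV\rangle-\langle E\varphi,AX\rangle-\langle E\varphi,EV\rangle+\langle\varphi,V\Lambda\rangle .
$$

Only edges meeting $\mathcal I_t$ contribute, and their values $\eta_e^2$ sum to at most $\nu|\mathcal I_t|$. Put $K=u\sqrt{\nu|\mathcal I_t|}$. By Cauchy–Schwarz, the four terms are bounded by $KT$, $2\sqrt2KT$, $2K^2$ and $2K^2$. Hence $T\le5K$.

Let $h=u\sqrt{\nu/\lambda}$. At $t=0$, the field $\varphi=X$ has mean zero, so $\|X\|_F^2\le25h^2n$. Thus $|\mathcal I_{10h}|\le n/4$.

For $t\ge10h$, the field $\varphi$ is supported on at most half the vertices. Its mean therefore accounts for at most half of $\|\varphi\|_F^2$, and

$$
(10h)^2|\mathcal I_{t+10h}|\le\|\varphi\|_F^2\le\frac2\lambda\|A\varphi\|_F^2\le50h^2|\mathcal I_t| .
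$$

It follows that $|\mathcal I_{10hk}|\le n2^{-k-1}$ for $k\ge1$, which is less than one for $k=\lfloor\log_2n\rfloor$. So $\max_is_i\le10u\delta_0$. Finally, $u\le\sqrt d+10u\delta_0$ gives $u\le2\sqrt d$. ∎

## Appendix C. Proof of the main results

### C.1 Theorem 3 and Corollary 4

We have $f(Y)\le f(R^*)\le f(\underline R)\le\eta^2$. Apply Lemma 2 to the pairs $(\underline R,Y)$, $(\underline R,R^*)$ and $(R^*,Y)$, and then apply Lemma 1. This proves (2) and Corollary 4.

For (3), put $r=\tilde AV$. By (8), both $\|r\|_F$ and $\|EV\|_F$ are at most $\sqrt{dn\nu}$. Since $X=A^\dagger(r-EV)$, we get $\|X\|_F\le2\sqrt{dn\nu/\lambda_Q}$. The eigenvalue equation reads $A^{\mathsf T}r=V\Lambda-E^{\mathsf T}r$, and $A^\dagger=\underline Q^\dagger A^{\mathsf T}$. Therefore

$$
X=-A^\dagger E\mathbf 1\bar V-A^\dagger EX+\underline Q^\dagger V\Lambda-\underline Q^\dagger E^{\mathsf T}r .
$$

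The norms of the last three terms are at most $2$, $1$ and $1$ times $\sqrt{dn}\,\nu/\lambda_Q$. Since $\|\bar V\|_2\le1$, (10) gives (3).

For (4), put $P=I-VV^{\mathsf T}/n$. Then $\|P\mathbf 1\|_F=\|X\|_F$, and Weyl's inequality gives

$$
(\lambda_Q-\|\Delta Q\|_2)\|P\mathbf 1\|_F\le\|\tilde Q\mathbf 1\|_F\le\sqrt{dn}\|\Delta Q\|_2 .
$$

By (10), $\lambda_Qd_{\mathcal S}\le(4\sqrt{dn}+d_{\mathcal S})\|\Delta Q\|_2$. Averaging over the aligning rotation shows that $d_{\mathcal S}\le\sqrt{2dn}$, and (4) follows. ∎

### C.2 Theorem 5

If $40\sqrt d\,\delta_0\ge1$, the trivial bound $2\sqrt d$ suffices. Otherwise, Lemma 9 and (9) give $\|V_i-O\|_F\le40\sqrt d\,\delta_0<1$ for all $i$. By Lemma 1(c), $O\in\mathrm{SO}(d)$. Hence $\|\Pi(V_i)-O\|_F\le2\|V_i-O\|_F\le80\sqrt d\,\delta_0$. ∎

### C.3 Theorem 6

We bound the two terms of (3). By (11) and a union bound, $\mathbb P(\nu>t)\le nC^De^{-t/4}$. Hence $(\mathbb E\nu^2)^{1/2}\le C(D+\log n)$.

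For a matrix $K$ whose columns are indexed by edge coordinates, let $K_{[e]}$ denote the columns belonging to $e$. Since $A^\dagger\operatorname{Diag}(I,\Gamma)=A^\dagger$, we can write

$$
A^\dagger E\mathbf 1=\sum_eA^\dagger_{[e]}\xi_e ,
$$

where $\xi_e$ is the residual block of edge $e$ before projection by $\Gamma$. These blocks are independent, and $\|\xi_e\|_F=\eta_e$. The total variance of the sum is therefore at most $C\|A^\dagger\|_F^2=C\operatorname{tr}\underline Q^\dagger$.

The mean of the sum is $\underline Q^\dagger A^{\mathsf T}\mathbb E[E\mathbf 1]$. The translational residuals are centered. Each block of $A^{\mathsf T}\mathbb E[E\mathbf 1]$ is thus a sum of at most $D$ terms $\pm\kappa_e(1-a_e)I$. By (11), the mean has norm at most $C\sqrt nD/\lambda_Q$. This proves (5).

Increasing a precision increases $\underline Q$ in the semidefinite order and leaves its kernel unchanged. This proves the monotonicity. ∎

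### C.4 The upper bound in Theorem 7

Put $b=C_1\log(n/\varepsilon)$, and let $\mathcal G$ be the event that $\eta_e^2\le b$ for all $e$. By (2), (11) and Cauchy–Schwarz,

$$
\mathbb E[d_{\mathcal S}^2;\mathcal G^c]\le\frac{64}\lambda(\mathbb E\eta^4)^{1/2}\,\mathbb P(\mathcal G^c)^{1/2}\le C\rho\,n^3e^{-b/8}\le\varepsilon^2\rho/4, \tag{12}
$$

provided $C_1$ is large. Fix such a $C_1$, with $b\ge1$, and set

$$
\delta=\sqrt{Db/\lambda}\,\log_2n .
$$

By taking $C_0$ large, we can make $\sqrt b\,\delta$ smaller than any prescribed multiple of $\varepsilon$. In particular $\delta$ is small.

Let $\mathbb E_0$ denote expectation conditional on $\mathcal G$. Under this law the $N_e$ remain independent and invariant under conjugation. Steps 1–5 concern configurations in $\mathcal G$, for which $\nu\le Db\le\delta^2\lambda$.

**Step 1: a basis whose mean has scalar blocks.** By (8), $\lambda_d(\tilde Q)\le\delta^2\lambda$ and $\lambda_{d+1}(\tilde Q)\ge(\sqrt\lambda-\sqrt\nu)^2\ge\lambda/4$. By Lemma 9 and (9), $\|\bar V^{-1}\|_2\le2$. Define $W=V\bar V^{-1}=\mathbf 1+U$. Then

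$$
\mathbf 1^{\mathsf T}U=0,\qquad\max_i\|U_i\|_F\le C\delta,\qquad\tilde QW=W\Theta,\qquad\|\Theta\|_2\le2\delta^2\lambda .
$$

The matrix $W$ is the unique basis of the bottom eigenspace with $\mathbf 1^{\mathsf T}W=nI$. Conjugating every $N_e$ by the same orthogonal matrix therefore conjugates every $U_i$. It follows that each $\mathbb E_0U_i$ is a scalar matrix.

**Step 2: a weighted bound on the residuals.** Put $r=\tilde AW$. We claim that for every $g\in\mathbb R^n$,

$$
\sum_{e=(i,j)}g_i^2\|r_e\|_F^2\le C\delta^2\,g^{\mathsf T}(L+\lambda I)g. \tag{13}
$$

This is an inequality of Caccioppoli type. To prove it, let $\varphi_i=g_i^2U_i$, $h_e=(g_i^2+g_j^2)/2$ and $T^2=\sum_eh_e\|r_e\|_F^2$. Then

$$
(\tilde A\varphi)_e=h_e(r_e-E_e)+\tfrac12\sqrt{\kappa_e}(g_j^2-g_i^2)(U_j+N_eU_i).
$$

Insert this into $\langle\tilde A\varphi,r\rangle=\langle\varphi,W\Theta\rangle$, and use $\frac12|g_j^2-g_i^2|\le\sqrt{h_e}|g_j-g_i|$. Cauchy–Schwarz gives

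$$
T^2\le T\sqrt\nu\,\|g\|+C\delta T\sqrt{g^{\mathsf T}Lg}+C\delta^3\lambda\|g\|^2,
$$

which implies (13).

Let $S=(L+\lambda I)^{-1}$. Summing (13) over the columns $g$ of $S$ gives

$$
\sum_{e=(i,j)}(S^2)_{ii}\|r_e\|_F^2\le C\delta^2\operatorname{tr}S\le C\delta^2\rho. \tag{14}
$$

**Step 3: two estimates for inverses.** Put $P=I-VV^{\mathsf T}/n$, $B=\tilde AP$ and $H=(B^{\mathsf T}B)^\dagger$. Then $H\tilde Q=P$, $H\tilde A^{\mathsf T}=B^\dagger$ and $\|B^\dagger\|_2\le2/\sqrt\lambda$. The difference $\Delta=B-A$ has norm at most $\|E\|_2+\|\tilde A(I-P)\|_2\le2\delta\sqrt\lambda$. Wedin's identity [17], valid for any two matrices of the same size, states that

$$
B^\dagger-A^\dagger=-B^\dagger\Delta A^\dagger+B^\dagger B^{\dagger\mathsf T}\Delta^{\mathsf T}(I-AA^\dagger)+(I-B^\dagger B)\Delta^{\mathsf T}A^{\dagger\mathsf T}A^\dagger .
$$

It gives $\|B^\dagger-A^\dagger\|_F\le6\delta\|A^\dagger\|_F+4\delta\|B^\dagger\|_F$. Since $\|A^\dagger\|_F^2=d\rho$ and $\delta$ is small,

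$$
\|B^\dagger\|_F^2\le C\rho,\qquad\|B^\dagger-A^\dagger\|_F^2\le C\delta^2\rho. \tag{15}
$$

Next, expand $(\tilde Q+\lambda I)^{-1}$ and $S$ in Neumann series about their diagonals. Each $N_e$ has operator norm one, so the $(k,i)$ block of $(\tilde Q+\lambda I)^{-1}$ has operator norm at most $S_{ki}$. Also, $1/\mu\le5/(\mu+\lambda)$ for $\mu\ge\lambda/4$. For any $w$ supported on block $i$, it follows that

$$
\|Hw\|_F^2\le25\|(\tilde Q+\lambda I)^{-1}w\|_F^2\le25(S^2)_{ii}\|w_i\|_F^2. \tag{16}
$$

**Step 4: resampling an edge.** Resample $N_e$, for $e=(i,j)$, from its conditional law, and mark the resulting quantities with primes. The matrix $\Xi=\tilde A'-\tilde A$ is supported on the block $(e,i)$, and $\|\Xi\|_F^2\le4b$. We have $\tilde Q'-\tilde Q=\tilde A^{\mathsf T}\Xi+\Xi^{\mathsf T}\tilde A'$. Applying $H$ to $\tilde Q'W'=W'\Theta'$ gives

$$
PW'=-B^\dagger\Xi W'-H\Xi^{\mathsf T}r'+H(PW')\Theta' .
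$$

The last term has norm at most $8\delta^2\|PW'\|_F$. In particular,

$$
\|PW'\|_F\le2\|B^\dagger\Xi W'\|_F+2\|H\Xi^{\mathsf T}r'\|_F .
$$

The matrix $I-W\mathbf 1^{\mathsf T}/n$ annihilates the bottom eigenspace and maps $W'$ to $W'-W$. Moreover $\mathbf 1^{\mathsf T}P=-U^{\mathsf T}P$, because $W^{\mathsf T}P=0$. Hence

$$
W'-W=(I+WU^{\mathsf T}/n)PW',\qquad\|WU^{\mathsf T}/n\|_2\le C\delta .
$$

Let $Z=-A^\dagger E\mathbf 1$, so that $Z'-Z=-A^\dagger\Xi\mathbf 1$. The last three displays and (16) give

$$
\|(U'-Z')-(U-Z)\|_F^2\le Cb\Big(\|(B^\dagger-A^\dagger)_{[e]}\|_F^2+\delta^2\|B^\dagger_{[e]}\|_F^2+(S^2)_{ii}\|r_e'\|_F^2\Big).
$$

The Efron–Stein inequality [18, Theorem 3.1] states that a square-integrable function $\Phi$ of independent variables satisfies $\operatorname{Var}\Phi\le\frac12\sum_e\mathbb E(\Phi-\Phi^{(e)})^2$, where $\Phi^{(e)}$ is obtained by resampling variable $e$. Apply it to each entry of $U-Z$. The matrix $S$ is deterministic, and $r'_e$ has the same law as $r_e$. With $F=U-\mathbb E_0U$, (14) and (15) therefore give

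$$
\mathbb E_0\|F-(Z-\mathbb E_0Z)\|_F^2\le Cb\delta^2\rho. \tag{17}
$$

Independence gives $\mathbb E_0\|Z-\mathbb E_0Z\|_F^2\le bd\rho$. Hence $\mathbb E_0\|F\|_F^2\le Cb\rho$.

**Step 5: rounding.** As in Appendix C.2, $O\in\mathrm{SO}(d)$. Thus $d_{\mathcal S}\le\|\Pi(\hat V)-\mathbf 1\|_F$, where

$$
\hat V=VO^{\mathsf T}=W(I+U^{\mathsf T}U/n)^{-1/2}.
$$

The blocks of $U$ and $\mathbb E_0U$ have norm $O(\delta)$, and those of $\mathbb E_0U$ are scalar. Therefore $U^{\mathsf T}U/n=\alpha I+O(\delta\|F\|_F/\sqrt n)$ for a scalar $\alpha=O(\delta^2)$. Consequently $\hat V_i=\mu_iI+\hat F_i$ for scalars $\mu_i$, where

$$
\mu_i=1+O(\delta),\qquad\max_i\|\hat F_i\|_F\le C\delta,\qquad\|\hat F-F\|_F\le C\delta\|F\|_F .
$$

The projection $\Pi$ is invariant under positive scaling. It is smooth near $I$, and its derivative at $I$ is $\operatorname{skew}$. Hence

$$
\Pi(\hat V_i)=I+\operatorname{skew}\hat F_i+O(\delta\|\hat F_i\|_F).
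$$

The blocks of $\mathbb E_0Z$ are scalar, so (17) now yields

$$
\mathbb E_0\|\Pi(\hat V)-\mathbf 1-\operatorname{skew}Z\|_F^2\le Cb\delta^2\rho. \tag{18}
$$

**Step 6: the leading term.** Under the unconditioned law, $\operatorname{skew}Z=A^\dagger(\sqrt{\kappa_e}\operatorname{skew}N_e)_e$ is a sum of independent centered terms. By (11), $\kappa_e\mathbb E\|\operatorname{skew}N_e\|_F^2\le p$. The matrix $A^\dagger$ has the form $A_0^\dagger\otimes I_d$ with $\|A_0^\dagger\|_F^2=\rho$. Thus $\mathbb E\|\operatorname{skew}Z\|_F^2\le p\rho$. Together with (12) and (18), this gives

$$
(\mathbb E\,d_{\mathcal S}^2)^{1/2}\le\sqrt{p\rho}+C\sqrt b\,\delta\sqrt\rho+\tfrac\varepsilon2\sqrt\rho\le(1+\varepsilon)\sqrt{p\rho}. \qquad ∎
$$

### C.5 The lower bound in Theorem 7

We use a van Trees argument; compare [11, 19]. Draw the $\underline R_i$ independently from Haar measure. Put $M_i=\underline R_i\hat R_i^{\mathsf T}$, let $\bar M$ be their average, and define

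$$
q=\sum_i\|M_i-\bar M\|_F^2\le d_{\mathcal S}(\underline R,\hat R)^2 .
$$

Let $\Omega$ range over an orthonormal basis of the skew-symmetric matrices, so that $\sum_\Omega\Omega^2=-\frac{d-1}2I$. Let $\partial_j^\Omega$ denote differentiation along $\underline R_j\mapsto e^{t\Omega}\underline R_j$, with the data fixed. The corresponding derivatives of the log-likelihood form the vector

$$
s^\Omega=\sum_{e=(i,j)}\kappa_e\operatorname{tr}(\Omega N_e)(\mathbf e_j-\mathbf e_i)\in\mathbb R^n,
$$

where $\mathbf e_i$ are the standard basis vectors. By (11), $s^\Omega$ is centered and has covariance at most $L$.

Set $h_i^\Omega=\langle\Omega M_i,\bar M\rangle=\langle\Omega,(\bar M-M_i)M_i^{\mathsf T}\rangle$. Then $\sum_\Omega\|h^\Omega\|^2\le q$. Cauchy–Schwarz and integration by parts give

$$
\begin{aligned}
\sqrt{p\rho\,\mathbb Eq}&\ge\mathbb E\sum_\Omega\langle h^\Omega,L^\dagger s^\Omega\rangle=-\mathbb E\sum_{\Omega,i,j}L^\dagger_{ij}\,\partial_j^\Omega h_i^\Omega\\
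&=\frac{d-1}2\,\mathbb E\Big[\sum_iL^\dagger_{ii}\langle M_i,\bar M\rangle-\frac1n\sum_{i,j}L^\dagger_{ij}\langle M_i,M_j\rangle\Big].
\end{aligned}
$$

We have $\langle M_i,\bar M\rangle=d-q/(2n)-\|M_i-\bar M\|_F^2/2$ and $0\le L^\dagger_{ii}\le1/\lambda$. So the first term in brackets is at least $d\rho-q/\lambda$. The subtracted term is at most $q/(n\lambda)$, because $L^\dagger$ annihilates constants. Therefore

$$
\sqrt{p\rho\,\mathbb Eq}\ge p\rho-(d-1)\,\mathbb Eq/\lambda .
$$

If $\mathbb Eq\le p\rho$, this gives (7). Otherwise (7) is immediate. ∎

## Appendix D. Sharpness of the bounds

### D.1 Theorem 8(a) and (b)

For $\theta\in[-1,1]^n$, let $R_i^\theta$ be the rotation through $\theta_i$ in a fixed plane. Then

$$
|\theta_i-\theta_j|\le\|R_i^\theta-R_j^\theta\|_F\le\sqrt2|\theta_i-\theta_j| .
$$

Let all true and measured translations be zero, and let all measured rotations be $I$. These data arise from the truth $R^0$ with no noise. They also arise from the truth $R^\theta$ with $\eta_e^2\le2\kappa_e(\theta_i-\theta_j)^2$.

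For (a), take $\theta=\eta_0v/\sqrt{2\lambda}$. Then $\eta\le\eta_0$, and

$$
d_{\mathcal S}(R^0,R^\theta)^2\ge\frac1{2n}\sum_{i,j}\|R_i^\theta-R_j^\theta\|_F^2\ge\|\theta\|^2=\frac{\eta_0^2}{2\lambda}.
$$

Any estimate is at least half this distance from one of the two truths.

For (b), take a family of $3$-regular expanders with unit weights, so that $\lambda\ge c$. Fix a vertex $o$, and let $\theta_i=\sqrt{\nu_0/6}\,\operatorname{dist}(o,i)$. Then $\nu\le\nu_0$. Some vertex is at distance at least $c\log n$ from $o$. Its rotation relative to $o$ differs by at least $c\sqrt{\nu_0}\log n$ between the two truths. For one of the truths, the worst-pose error is at least a quarter of this difference. ∎

### D.2 Theorem 8(c) and (d)

**Construction.** Take three paths of $k$ vertices each, with $\kappa_e=\tau_e=K$ on their edges. On the first path, add all chords $(i,i+2)$, with $\kappa_e=\tau_e=1$. Join the end of each path to the start of the next, cyclically, with $\kappa_e=Mk$ and $\tau_e=3Mk$. Then $n=3k$ and $D=4$.

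All true rotations are $I$. The poses of path $a$ lie at corner $a$ of a unit equilateral triangle with side vectors $u_1,u_2,u_3$.

First let $K\to\infty$ with $k$ fixed. The noise on the paths tends to zero in probability. Its rotational part can be absorbed by a blockwise orthogonal change of coordinates that tends to the identity. The data matrix is then $K$ times the Laplacian of the paths, plus a convergent matrix. The translational part converges because the path edges form a forest.

The six lowest eigenvalues, and the spectral projectors of their separated clusters, therefore converge to those of the compression onto vectors that are constant on each path. In orthonormal coordinates, this compression is the quadratic form

$$
M\sum_a\|w_{a+1}-N_aw_a\|^2+\frac1k\sum_{\text{chords}}\|(I-N_e)w_1\|^2+M\Big(\sum_a\tilde u_a^{\mathsf T}w_a\Big)^2+\frac1k\sum_{\text{chords}}(\tilde t_e^{\mathsf T}w_1)^2 .
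$$

Here $N_a$ and $\tilde u_a$ belong to the three joining edges, and the last two terms are absent in RA.

Now let $k\to\infty$. By the law of large numbers, the matrix of this form converges in probability to

$$
MH_0+\gamma P_1,\qquad P_1=\operatorname{Diag}(I_2,0,0),
$$

where $\gamma>0$ does not depend on $M$. In RA, $H_0=L_\triangle\otimes I_2$, with $L_\triangle$ the Laplacian of a triangle. In PGO, $H_0=L_\triangle\otimes I_2+zz^{\mathsf T}$, where $z=(u_1,u_2,u_3)\in\mathbb R^6$.

The noiseless compression is $MH_0$. Hence $\lambda,\lambda_Q\to3M$ and $\rho\to2/(3M)$. In PGO the nonzero eigenvalues of $H_0$ are $3,3,3,6$, so $\operatorname{tr}\underline Q^\dagger\to7/(6M)$. We prove the claims in this iterated limit. A diagonal choice $K=K(k)$ then gives the required sequences.

**Proof of (c).** Identify $\mathbb R^2$ with $\mathbb C$, and write $N_a=e^{\mathrm i\xi_a}$. The vector $\sqrt{2Mk}\,\xi$ converges in law to $\mathcal N(0,I_3)$. The limiting $3\times3$ matrix has a simple lowest eigenvalue, with a positive eigenvector $(m_1,m_2,m_3)$. Here $m_2=m_3\ne m_1$, because $\gamma>0$.

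For finite $k$, let $\psi_a=|\psi_a|e^{\mathrm i\phi_a}$ be the lowest eigenvector. The imaginary part of the eigenvalue equation says that

$$
|\psi_a||\psi_{a+1}|\sin(\phi_{a+1}-\phi_a-\xi_a)
$$

does not depend on $a$. A simple eigenvector depends smoothly on the matrix, and it is real when $\xi=0$. Up to a common phase and an error $o_{\mathbb P}(k^{-1/2})$, the vector $\phi$ is therefore the least-squares fit to $\xi$ with edge weights $m_am_{a+1}$.

We have $d_{\mathcal S}^2=2k\sum_a(\phi_a-\bar\phi)^2+o_{\mathbb P}(1)$. With equal weights, its limiting law would have mean $2/(3M)$. The actual weights are unequal, so they divide the cycle discrepancy $\sum_a\xi_a$ unequally and define a different linear unbiased estimator. By uniqueness in the Gauss–Markov theorem, the limiting law has mean strictly larger than $2/(3M)$. Fatou's lemma proves (c).

**Proof of (d).** In PGO,

$$
H_0^\dagger=\tfrac13\big(I-\tfrac13\mathbf 1\mathbf 1^{\mathsf T}\big)-\tfrac1{18}zz^{\mathsf T}.
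$$

For large $M$, first-order perturbation theory shows that the bottom eigenspace of $MH_0+\gamma P_1$ has a basis $V$ with $V^{\mathsf T}V=3I$ and

$$
V=\mathbf 1-\frac\gamma MH_0^\dagger P_1\mathbf 1+O(M^{-2}).
$$

By Lemma 1(c), the algorithm selects this orientation. Rounding gives

$$
\Pi(V_a)=I+\frac\gamma{18M}\operatorname{skew}(u_au_1^{\mathsf T})+O(M^{-2}).
$$

The skew term vanishes for $a=1$ and is nonzero for $a=2$. With probability tending to one, the estimates on the first two paths thus differ by at least $c/M$, although the true rotations agree. Hence $d_{\mathcal S}(\underline R,R^{(0)})\ge c\sqrt n/M$. ∎
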